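# DUET: Estimating Gaussian Probability of Maximality in Subquadratic Time without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *probability of maximality* (PoM) of a Gaussian vector gives, for each of its $n$ entries, the chance of being the largest. Fast estimators either ignore correlations or require a special covariance structure. Monte Carlo handles every covariance, but needs $n^2$ operations even with a linear-time sampler. We introduce DUET, which handles every covariance in subquadratic time. From $O(\log^2 n)$ Thompson samples, it estimates the whole PoM vector to any fixed accuracy in total variation, in time $n^{(1+\omega)/2+\eta}\le n^{13/8+\eta}$ and memory $n^{1+\eta}$. Here $\eta>0$ is arbitrary and $\omega$ is the matrix multiplication exponent. The conditioning of the problem enters only through its logarithm. The proof rests on a geometric theorem: the actions carry a fixed metric in which, for most Gaussian draws, the regret of every action is comparable to its squared distance from the winner. We also obtain near-optimal recall in subquadratic time and PoM entropy in almost-linear time.

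## 1 INTRODUCTION

An agent with a Gaussian belief about the rewards of $n$ actions often needs to know how likely each action is to be the best. These probabilities form the law of Thompson sampling, and their entropy is the objective of Entropy Search (Hennig and Schuler 2012). In econometrics they are the choice probabilities of the multinomial probit model.

Virtual screening shows why the whole vector matters. The shortlist most likely to contain the best molecule consists of the molecules of largest PoM. Correlations matter here too. A thousand nearly identical molecules share one chance of winning, while a model that treats them as independent gives them a thousand.

Menet et al. (2025) introduced LITE, which approximates PoM in almost-linear time by discarding the off-diagonal covariances. The resulting bias cannot be removed by computing longer. The consistent alternative, TS-MC, counts the winners of independent Thompson samples. For constant error in total variation it needs $\Omega(n)$ samples in the worst case, and reading them costs $\Omega(n^2)$.

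Menet et al. argue that quadratic cost is the price of keeping the correlations, since one off-diagonal entry can change PoM. That argument counts the entries of a dense matrix. It does not apply when the belief is accessed through samples, which are often cheap to draw. We show that in this setting the quadratic barrier can be broken for every covariance. Our contributions are as follows:

- We give DUET (*Dependence-Unrestricted Estimation from Thompson samples*). To our knowledge, it is the first subquadratic estimator of the whole PoM vector with an error guarantee under arbitrary correlations (Theorem 1).
- We prove that Gaussian regret is, up to a small distortion, a squared distance (Theorem 2). This lets one ordering of the actions serve almost all draws at once, however many scales the covariance has.
- We derive guarantees for recall and entropy, the two main applications of LITE.

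The results are asymptotic. The hidden factors are large, and we make no claim of practical speed.

| Method | Covariance | Consistent | Thompson samples | Operations |
|---|---|---|---|---|
| TS-MC | any | yes | $\Theta(n)$ | $\Theta(n^2)$ |
| LITE | treated as diagonal | no | none | $n^{1+o(1)}$ |
| DUET | any | yes | $O(\log^2 n)$ | $n^{13/8+\eta}$ |

*Table 1: Cost at fixed accuracy, excluding the generation of the samples. The last row takes $b=n^{o(1)}$ in Assumption 1.*

## 2 PRELIMINARIES

Let $F\sim\mathcal N(\mu,\Sigma)$ be indexed by a set $\mathcal X$ of $n\ge3$ actions, and let $p_x=\mathbb P[F_x\ge F_y\ \forall y]$. We measure error by $d_{TV}(p,p')=\frac12\|p-p'\|_1$. An algorithm may read $\mu$ and independent *Thompson samples* of $F$, to finitely many bits. It never sees $\Sigma$.

Our only assumption quantifies the uniqueness of the maximizer.

**Assumption 1.** For a known integer $b\ge1$ and all $x\ne y$,
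$$|\mu_x|\le2^b,\qquad \operatorname{Var}F_x\le4^b,\qquad \mathbb E(F_x-F_y)^2\ge4^{-b}.$$

Every Gaussian vector with an almost surely unique maximizer satisfies this for some $b$, unless it contains duplicate entries. The covariance may be singular, and polynomially large ratios between scales give $b=O(\log n)$.

Running times account for the bit lengths of all numbers. The matrix multiplication exponent satisfies $\omega<2.372$ (Alman et al. 2025), and by a recent preprint $\omega\le9/4$ (OpenAI 2026). The letter $C$ denotes absolute constants.

## 3 SUBQUADRATIC POM ESTIMATION WITH DUET

**Theorem 1.** *For every $\eta>0$ there are a constant $C_\eta$ and a randomized algorithm with the following property. Under Assumption 1 and for $\epsilon\in(0,1/2]$, it reads $O(\epsilon^{-4}\log^2(n/\epsilon))$ Thompson samples and returns a distribution $\hat p$ with*
$$\mathbb E\,d_{TV}(\hat p,p)\le\epsilon .$$
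*It uses time $n^{(1+\omega)/2+\eta}(b/\epsilon)^{C_\eta}$ and memory $n^{1+\eta}(b/\epsilon)^{C_\eta}$.*

The whole procedure is therefore subquadratic whenever samples cost almost-linear time. Examples are low-rank-plus-diagonal covariances and pathwise updates of a fast prior on few observations (Wilson et al. 2020). Given a dense Cholesky factor, the total time is almost linear in the size of that factor.

We build the algorithm in four steps. All proofs are in Appendix A.

### 3.1 From a Few Samples to Many

**First step.** We replace $\Sigma$ by the empirical covariance of a few samples.

**Definition 1.** A *model of size $L$* consists of $n$ distinct affine functions $F_y(g)=c_y+\langle a_y,g\rangle$ on $\mathbb R^d$ such that

- $d\le L$ and $\log n\le L$;
- all coefficients are multiples of $2^{-L}$;
- $|c_y|+L|a_y|\le1/2$ for all $y$.

The *winner* at $g$ is $\arg\max_yF_y(g)$. The PoM of the model is the law of the winner for $g\sim\gamma:=\mathcal N(0,I_d)$. Throughout, $L$ is an integer exceeding a large absolute constant.

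**Proposition 1.** *Let $d=\lceil C\epsilon^{-4}\log^2(n/\epsilon)\rceil$ and $L=C(d+b)$. From $d$ Thompson samples one can compute, in time $n\operatorname{poly}(L)$, a model of size $L$ whose PoM $\bar p$ satisfies $\mathbb E\,d_{TV}(\bar p,p)\le\epsilon$.*

**Second step.** A histogram still needs about $n$ points $g$, but they need not be independent. Draw $\xi_1,\dots,\xi_M$ and $\xi'_1,\dots,\xi'_M$ independently from $\mathcal N(0,I_d/2)$, and set $s_{ij}=\xi_i+\xi'_j$.

**Proposition 2.** *Let $\zeta\in(0,1]$ and $M=\lceil n^{(1+\zeta)/2}\rceil$. The histogram of the winners at the $M^2$ points $s_{ij}$ has expected total variation distance at most $5n^{-\zeta^2/6}$ from $\bar p$.*

Since $F_y(s_{ij})=F_y(\xi_i)+\langle a_y,\xi'_j\rangle$, finding these winners is a $(\max,+)$ matrix product. Ordinary matrix multiplication computes such products efficiently at low precision, but low precision is not enough. For example, let $F_y(g)=a_yg-a_y^2/2$ with $n$ equally spaced slopes in $[-1,1]$. The values range over a constant interval, while the two largest typically differ by $O(n^{-2})$. We need to group the actions so that low precision *within each group* suffices.

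### 3.2 Regret Is a Squared Distance

Write $f=\max_yF_y$, and let
$$D(g,y)=f(g)-F_y(g)$$
be the *regret* of $y$ at $g$. On the ball $B=\{|g|\le L\}$ we have $0\le D\le1$. Define
$$\rho(y,z)=\max_{g\in B}\Big|\sqrt{D(g,y)}-\sqrt{D(g,z)}\Big|.$$
This is a pseudometric on the actions, and it does not depend on any draw.

Fix an integer $\ell\ge1$ and put $N=n^{1/\ell}L^{60\ell}$. Call $s\in B$ *regular* if it has a unique winner $x$ and, for all $y\ne x$, we have $D(s,y)\ge4^{-4L}$ and
$$\sqrt{D(s,y)}\ \le\ \rho(x,y)\ \le\ N\sqrt{D(s,y)}. \tag{1}$$

**Theorem 2.** *In any model of size $L$, a point $s\sim\gamma$ is regular with probability $1-O(L^{-3})$. On the same event, every point within distance $2^{-7L}$ of $s$ is regular and has the same winner.*

The first inequality in (1) is immediate. The second says that an action which nearly wins at a typical point behaves like the winner *everywhere* in $B$. In the example above, $D(g,y)\approx(g-a_y)^2/2$ on $[-1,1]$, so the regret is visibly a squared distance. Theorem 2 extends this picture to every model. When $L$ is polylogarithmic in $n$, a slowly growing $\ell$ gives $N=n^{o(1)}$.

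### 3.3 Ordering and Screening the Actions

From now on, the coordinates of all vectors $\xi$ are rounded to multiples of $2^{-8L}$. A *query* is a sum of two independent rounded vectors. By Theorem 2, a query is regular, and has the same winner as the unrounded sum, with probability $1-O(L^{-3})$.

**Third step.** Let $k=\lceil\sqrt n\rceil$. Draw $m=L^5k$ independent queries $g_1,\dots,g_m$, called *pilots*, and evaluate $f$ at each of them.

Start with the single cell $\mathcal X$ at level $0$. For $j=0,\dots,5L-1$, put $r=2^{-j}$ and split each level-$j$ cell $U$ with more than $k$ actions as follows.

1. Pick any $z\in U$. For each pilot, choose a rational $w_i$ between $\sqrt{D(g_i,z)}+r$ and twice that value.
2. Among the vectors $(1,g_i)/w_i$, select at most $d+1$ such that all others are combinations of them with coefficients in $[-2,2]$. Such a *barycentric spanner* can be found in time $m\operatorname{poly}(L)$ (Awerbuch and Kleinberg 2008).
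3. Give $y\in U$ the coordinates $F_y(g_i)/w_i$, for the selected $i$. Split $U$ by a grid of side $r/(80L)$. Each coordinate of the grid offset is uniform among $L^4$ equally spaced values.

List the actions in depth-first order, so that every cell is an interval. Cut the list into consecutive *blocks* of length $k$.

**Proposition 3.** *The list is computed in time $n^{3/2}\operatorname{poly}(L)$ and memory $n\operatorname{poly}(L)$. Let $s$ be an independent query and $P=L^{14}N^2$. With probability $1-O(L^{-2})$, the query is regular and all but at most $11L$ blocks $I$ satisfy*
$$0<\max_{y\in I}D(s,y)\le P\min_{y\in I}D(s,y). \tag{2}$$
*The same holds for any block length larger than $k$.*

**Fourth step.** To discard a block satisfying (2), it is enough to know its maximum to within a $1/(4P)$ fraction of its spread. Power sums achieve this at every scale.

Fix $z\in I$, let $\Delta_y=F_y(s)-F_z(s)$, and let $q=2\lceil20PL\rceil$. Let $R$ be the least number of the form $2^t$, $t\in\mathbb Z$, with $R^q\ge\sum_{y\in I}\Delta_y^q$. If the sum vanishes, let $R=0$. Define the *score*
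$$\hat f_I(s)=F_z(s)-R+\Big(\sum_{y\in I}(\Delta_y+R)^q\Big)^{1/q},$$
rounded upward by at most $4^{-4L}/2$.

**Proposition 4.** *On the event of Proposition 3, the winner at $s$ lies in one of the $11L$ blocks of highest score. The scores of one block at all $M^2$ queries $s_{ij}$ can be computed in time $M^{\omega+\zeta}\operatorname{poly}(P)$ and memory $M^2\operatorname{poly}(P)$.*

**Algorithm 1 (DUET).**

1. Compress $d$ Thompson samples into a model.
2. Draw the vectors $\xi_i$ and $\xi'_j$.
3. Order the actions and cut the list into blocks.
4. Score the blocks one at a time, keeping the $11L$ best for each query $s_{ij}$.
5. For each query, scan the kept blocks and record the best action. Return the histogram.

*Remark.* Rectangular multiplication lowers the exponent slightly, at the cost of more memory. For $1/2\le a\le1$, a product of shape $n^{1/2}\times n^a\times n^{1/2}$ takes time $n^{(a+1/4)^2/a+o(1)}$. This is a result of Uznański and of Amanov, van den Berg and Zuiddam, stated as Theorem 2.2 in Bringmann and Gorbachev (2026). With blocks of length $n^a$, scoring then has exponent $3/2+1/(16a)$ and scanning has exponent $1+a$. The choice $a=(1+\sqrt2)/4$ gives $(5+\sqrt2)/4<1.604$.

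## 4 LANDSCAPE OF POM ESTIMATION

**Structured covariances.** For independent entries, all probabilities can share one quadrature grid (Cotton 2021; Menet et al. 2025). Cotton (2026) extends this to factor, block and hierarchical covariances by integrating over the shared variables, and explicitly leaves general covariances aside. On those families his method is far more practical than DUET.

**One action at a time.** The methods of Genz (1992), Botev (2017) and Gessner et al. (2020) compute a single orthant probability for a general covariance. Running them for all actions costs at least $n^2$.

**Random subspaces.** Klartag and Regev (2011) used hypercontractivity to show that a random subspace preserves the measure of a set. Proposition 1 is a Gaussian form of their idea, which we use as a tool and do not optimize. Meka (2012) used dimension reduction to compute expected Gaussian suprema.

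**Max-plus products.** General $(\max,+)$ products were recently shown to be subcubic (Alman and Vassilevska Williams 2026), and Saha and Ye (2026) obtain the exponent $2.9964$. Combined with our first two steps, these algorithms would give an exponent just below $2$. Fischer (2026) treats products of low *select-plus* rank, a different notion from the linear rank used here. Detecting large inner products by polynomials and matrix multiplication goes back to Valiant (2015) and Alman et al. (2016). What we add is an ordering under which this cheap test finds exact winners.

**Geometry of convex functions.** The sets $\{g:D(g,y)\le h\}$ are known in Monge–Ampère theory as *sections* of $f$. There, a doubling hypothesis gives them a quasi-metric structure (Gutiérrez and Huang 2000). Theorem 2 needs no such hypothesis, but holds only at typical points. Its proof borrows the auxiliary variable of slice sampling (Neal 2003). Proposition 3 is in the spirit of partitions with low crossing number (Matoušek 1992). It uses randomly shifted grids (Arora 1998) and an exchangeability argument of the kind used by Clarkson and Shor (1989).

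## 5 APPLICATIONS

**Recall.** Let $E$ consist of the $t$ largest entries of $\hat p$, and let $E'$ be any other set of size $t$. Then
$$p(E)\ \ge\ \hat p(E)-d_{TV}(\hat p,p)\ \ge\ \hat p(E')-d_{TV}(\hat p,p)\ \ge\ p(E')-2d_{TV}(\hat p,p).$$
One run of DUET thus gives shortlists of all sizes whose expected recall is within $2\epsilon$ of optimal.

**Entropy.** The entropy $H(p)$ can be estimated without forming the whole vector. Here the almost-linear cost of LITE is attainable with all correlations kept. This needs only the first step and classical integration algorithms.

**Proposition 5.** *Under Assumption 1, $H(p)$ can be estimated to additive error $\epsilon$, with probability $0.9$, from $\operatorname{poly}(\log n,1/\epsilon)$ Thompson samples in time $n\operatorname{poly}(b,\log n,1/\epsilon)$.*

## 6 FUTURE WORK

**Almost-linear time.** We do not know whether the whole PoM vector can be estimated in time $n^{1+o(1)}$. DUET evaluates every action at about $\sqrt n$ points, so it cannot go below $n^{3/2}$ even if $\omega=2$.

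**Sharper guarantees.** We do not know whether the distortion in Theorem 2 can be made polynomial in $L$. Also, total variation does not control the relative error of every small entry, which matters for likelihood-based learning.

## 7 CONCLUSION

Neither independence nor any other covariance structure is needed to estimate Gaussian PoM in subquadratic time. A polylogarithmic number of Thompson samples determines the distribution, and their recombinations provide enough points for a histogram. Because regret behaves like a squared distance, the winners at these points can be found with matrix multiplication and a short scan.

## A PROOFS

### A.1 Standard Facts

**(F1)** (Nelson 1973.) Let $G,G'$ be standard Gaussian vectors with cross-covariance $\varrho I$, and let $A$ have Gaussian measure $\alpha$. Then $\mathbb P[G\in A,\,G'\in A]\le\alpha^{2/(1+|\varrho|)}$. For $r\ge1$, also $\|\mathbb P[G'\in A\mid G]\|_r\le\alpha^{1/(1+\varrho^2(r-1))}$.

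**(F2)** A standard Gaussian conditioned on a convex set of measure $\alpha>0$ has covariance at most $I$ (Brascamp and Lieb 1976). By Jensen's inequality, its mean has squared norm at most $2\log(1/\alpha)$.

**(F3)** (von Bahr and Esseen 1965.) For independent centered $X_i$ and $1\le r\le2$, we have $\mathbb E|\sum X_i|^r\le2\sum\mathbb E|X_i|^r$.

**(F4)** In a compact set of vectors, choose a basis of their span with maximal volume. By Cramer's rule, every vector of the set has coefficients in $[-1,1]$ in this basis.

**(F5)** A scalar Gaussian with second moment at least $\sigma^2$ lies in $[-t,t]$ with probability at most $Ct/\sigma$. For $d\le L$, we have $\gamma(|g|>L/4)\le e^{-L^2/64}$.

The algorithm stops with an arbitrary output if any $\xi$ it draws has norm above $L/4$. By (F5), this has probability at most $e^{-L}$. Rounded Gaussians can be generated in time $\operatorname{poly}(L)$ with total variation error $e^{-L^2}$ each, which is also negligible.

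### A.2 Theorems and Propositions

**Proof of Theorem 1.** Choose $\zeta$ small and $\ell$ large in terms of $\eta$. Apply Proposition 1 with accuracy $\epsilon/2$.

If $n^{\zeta^2/6}<L$, then $n\le L^{6/\zeta^2}$. Plain Monte Carlo on the model, with $nL^2$ points, then has error $O(1/L)$ and costs $L^{O_\eta(1)}$.

Otherwise run Algorithm 1. By Proposition 2, the exact histogram has expected error at most $5/L$. Each $s_{ij}$ is a query independent of the ordering. By Theorem 2 and Propositions 3 and 4, it receives a wrong winner with probability $O(L^{-2})$. The expected fraction of wrong winners bounds the additional error. Since $L\ge C/\epsilon$, the total error is at most $\epsilon$.

There are at most $k$ blocks, so the time is
$$n^{3/2}\operatorname{poly}(L)+kM^{\omega+\zeta}\operatorname{poly}(P)+M^2k\operatorname{poly}(L)\ \le\ n^{(1+\omega)/2+O(\zeta+1/\ell)}L^{O(\ell)}.$$
The memory is $M^2\operatorname{poly}(P)\le n^{1+O(\zeta+1/\ell)}L^{O(\ell)}$. Finally, $L$ is polynomial in $b$, $1/\epsilon$ and $\log n$, and powers of $\log n$ are absorbed in $n^\eta$. ∎

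**Proof of Theorem 2.** Let $\mathcal H=\{4^{-j}:0\le j\le3L\}$. The difference of two functions of the model has second moment at least $4^{-L}$ under $\gamma$. By (F5) and a union bound over pairs, with probability $1-O(L^{-3})$ we have $|s|\le L/2$ and $D(s,y)\ge4^{-3L}$ for all $y\ne x$.

With probability $1-O(L^{-3})$, the conclusion of Lemma 2 below also holds for every $h\in\mathcal H$. Assume all of these events.

Fix $y\ne x$ and $g\in B$. Let $\delta$ be the least element of $\mathcal H$ with $\delta\ge D(s,y)$, so that $\delta\le4D(s,y)$. Let $h$ be the least element of $\mathcal H$ with $h\ge\max\{\delta,D(g,x)\}$. Write $\delta=4^{-j}h$, and let $V$ be the body given by Lemma 2 for this $h$.

The affine function $\varphi=F_y-F_x$ satisfies $\varphi\le D(\cdot,x)$ and $\varphi(s)\ge-\delta$. For $v\in V$ and $t=L^{-8}2^{-j}$, inequality (4) gives
$$t\langle\nabla\varphi,v\rangle=\varphi(s+tv)-\varphi(s)\le L^9\delta+\delta .$$
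Since $V$ is symmetric, $|\langle\nabla\varphi,v\rangle|\le2L^{17}\sqrt{\delta h}$ on $V$. Lemma 2 also gives $g-s\in N_0V$. Therefore
$$|D(g,y)-D(g,x)|=|\varphi(g)|\le N_1\sqrt{\delta h},\qquad N_1:=3L^{17}N_0 .$$

There are two cases.

- If $h=\delta$, then $|\sqrt{D(g,y)}-\sqrt{D(g,x)}|\le\sqrt{|\varphi(g)|}\le\sqrt{N_1\delta}$.
- If $h>\delta$, then $D(g,x)>h/4$. The same difference is at most $|\varphi(g)|/\sqrt{D(g,x)}\le2N_1\sqrt\delta$.

Hence $\rho(x,y)\le4N_1\sqrt{D(s,y)}$.

Moving $s$ by at most $2^{-7L}$ changes each difference $F_x-F_y$ by at most $2^{-7L}$, which is less than $D(s,y)/2$. So the winner is unchanged, and each nonzero regret is at least half its former value. Since $4\sqrt2N_1\le N$, the upper bound in (1) holds at the new point. The lower bound follows by evaluating the definition of $\rho$ at that point. ∎

**Proof of Proposition 1.** Write the samples as $\mu+\Sigma^{1/2}W_i$, where the columns $W_1,\dots,W_d$ of $W$ are independent standard Gaussian vectors. Consider first the unrounded functions
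$$g\mapsto\mu+\Sigma^{1/2}Wg/\sqrt d .$$
Let $A_x\subseteq\mathbb R^n$ be the convex set of those $w$ for which $x$ maximizes $\mu+\Sigma^{1/2}w$. Write $g/\sqrt d=\tau u$, where $u$ is uniform on the unit sphere and independent of $\tau>0$. Define
$$q_x(\tau)=\mathbb P_u[\tau Wu\in A_x],\qquad p_x(\tau)=\mathbb E_W\,q_x(\tau).$$
The unrounded PoM is $\mathbb E_\tau q(\tau)$. Since $Wu$ is standard Gaussian, $p_x(\tau)$ is the Gaussian measure of $A_x/\tau$. In particular, $p(1)=p$.

*Fluctuation.* For independent $u,u'$, the vectors $Wu$ and $Wu'$ have correlation $\varrho=\langle u,u'\rangle$, and $\sqrt d\,\varrho$ is sub-Gaussian with an absolute constant. Put $\alpha=p_x(\tau)$. If $\alpha\ge\epsilon/(8n)$, then (F1) gives
$$\operatorname{Var}q_x(\tau)\le\alpha^2\big(\mathbb E\,\alpha^{-2|\varrho|}-1\big)\le C\alpha^2\log(n/\epsilon)/\sqrt d .$$
For the other actions, use $\mathbb E|q_x(\tau)-\alpha|\le2\alpha$. Summing over $x$ gives $\mathbb E\,d_{TV}(q(\tau),p(\tau))\le\epsilon/4$ for every $\tau$.

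*Scale.* Let $G$ be standard Gaussian in $\mathbb R^n$. Differentiating the density and applying (F2),
$$\frac{d\,p_x(\tau)}{d\log\tau}=p_x(\tau)\,\mathbb E\big[|G|^2-n\ \big|\ G\in A_x/\tau\big]\le2p_x(\tau)\log\frac1{p_x(\tau)} .$$
These derivatives sum to zero, so their absolute values sum to at most $4\log n$. Hence $d_{TV}(p(\tau),p)\le2|\log\tau|\log n$. Since $\mathbb E|\log\tau|\le C/\sqrt d$, this contributes at most $\epsilon/4$.

*Rounding.* Divide the functions by $8L^22^b$, and move each coefficient by at most $2^{-L}$ to a multiple of $2^{-L}$. By (F5), the norm condition of Definition 1 fails with probability at most $e^{-L}$.

With probability $1-O(1/d)$ we have $\sqrt d/2\le|g|\le L$. For such $g$, rounding changes each value by at most $L^22^{-L}$. Moreover, given $g$, each unrounded difference is Gaussian with second moment at least $(16L^24^b)^{-2}$.

By (F5), all unrounded differences exceed $2L^22^{-L}$ in absolute value, except with probability $Cn^2L^44^b2^{-L}=O(1/L)$. In that case the winner is unchanged and the rounded functions are distinct. If the result is not a model of size $L$, replace it by an arbitrary one. Altogether, rounding contributes $O(1/d)\le\epsilon/4$. ∎

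**Proof of Proposition 2.** Let $A$ be the set where a given action wins, with measure $\alpha$. Let $\psi(\xi)=\mathbb P[\xi+\xi'\in A\mid\xi]$. The error of the histogram at this action is
$$\frac1M\sum_i(\psi(\xi_i)-\alpha)+\frac1M\sum_j(\psi(\xi'_j)-\alpha)+\frac1{M^2}\sum_{i,j}\big(\mathbf 1_A(s_{ij})-\psi(\xi_i)-\psi(\xi'_j)+\alpha\big).$$
The terms of the double sum are centered and uncorrelated, with variance at most $\alpha$. So the last part has $L^1$ norm at most $\sqrt\alpha/M$.

By (F1) with $\varrho^2=1/2$, we have $\|\psi\|_{1+\zeta}\le\alpha^{2/(2+\zeta)}$. By (F3), each of the first two parts has $L^1$ norm at most $4M^{-\zeta/(1+\zeta)}\alpha^{2/(2+\zeta)}$.

Summing over actions with Hölder's inequality, the expected $\ell_1$ error is at most
$$\frac{\sqrt n}M+8n^{\zeta/(2+\zeta)}M^{-\zeta/(1+\zeta)}\le9n^{-\zeta^2/6}.\qquad∎$$

**Proof of Proposition 3.** Evaluating $f$ at the pilots costs $mn\operatorname{poly}(L)$. At each level at most $k$ cells are split, and splitting $U$ costs $(m+|U|)\operatorname{poly}(L)$. This gives the time and memory bounds.

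Write $r_j=2^{-j}$, and let $\hat\rho$ be defined like $\rho$, with the maximum taken over the pilots. All pilots lie in $B$, so $\hat\rho\le\rho\le1$.

*Step 1: level-$j$ cells have $\hat\rho$-diameter at most $r_j$.* This is true for $j=0$. Suppose it holds for a cell $U$, with $r=r_j$ and chosen action $z$. Let $y,y'$ lie in the same child of $U$.

By the spanner property, every pilot satisfies
$$|F_y(g_i)-F_{y'}(g_i)|\le2(d+1)\frac r{80L}\,w_i\le\frac r{10}\Big(\sqrt{D(g_i,z)}+r\Big).$$
Put $\sigma=\sqrt{D(g_i,y)}+\sqrt{D(g_i,y')}$. The induction hypothesis gives $\sqrt{D(g_i,z)}\le\sigma+r$. Hence
$$\Big|\sqrt{D(g_i,y)}-\sqrt{D(g_i,y')}\Big|\le\min\Big\{\sigma,\ \frac{r(\sigma+2r)}{10\sigma}\Big\}\le\frac r2 .$$

*Step 2: actions close to the winner stay with it.* Let $x$ be the winner at $s$, and let $U_0\supseteq\dots\supseteq U_J$ be the cells containing $x$. Put
$$Z_j=\{y:\hat\rho(x,y)\le L^{-5}r_j\}.$$
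For any $y,y'\in U_j$, Step 1 gives $\sigma\le2w_i$. So their grid coordinates differ by at most $2\hat\rho(y,y')$.

Condition on $s$, the pilots and the earlier offsets. If $Z_j\subseteq U_j$, the next grid splits $Z_j$ with probability at most
$$(d+1)\big(4L^{-5}\cdot80L+L^{-4}\big)=O(L^{-3}).$$
The sets $Z_j$ decrease with $j$, and there are at most $5L$ splits. So with probability $1-O(L^{-2})$, we have $Z_j\subseteq U_{j+1}$ for all $j<J$.

*Step 3: large cells containing the winner have small regret.* For an action $z$ and a level $j$, define the vector
$$\phi(g)=\frac{(1,g)}{\sqrt{D(g,z)}+r_j}.$$
Call $(z,j)$ *good* if $\phi(s)$ is a combination of at most $d+1$ of the $\phi(g_i)$ with coefficients in $[-1,1]$.

Among the $m+1$ vectors $\phi(s),\phi(g_1),\dots,\phi(g_m)$, choose a basis of maximal volume, breaking ties uniformly. By exchangeability, it contains $\phi(s)$ with probability at most $(d+1)/(m+1)$. Otherwise $(z,j)$ is good, by (F4).

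The expected number of pairs that are not good is thus at most $12L^2n/m\le12L^{-3}k$. With probability $1-O(L^{-3})$ there are at most $k$ of them. Then every $U_j$ with $|U_j|>k$ contains an action $z$ with $(z,j)$ good.

Fix such $j$ and $z$, and write $r=r_j$. For $y\in U_j$, Step 1 gives $|F_y(g_i)-F_z(g_i)|\le2r(\sqrt{D(g_i,z)}+r)$ at every pilot. By linearity,
$$|F_y(s)-F_z(s)|\le4Lr\big(\sqrt{D(s,z)}+r\big).$$
Taking $y=x$ shows $\sqrt{D(s,z)}\le(4L+1)r$. Substituting this back,
$$\sqrt{D(s,y)}\le7Lr_j\qquad\text{for all }y\in U_j\text{ whenever }|U_j|>k. \tag{3}$$

*Step 4: counting blocks.* Assume that $s$ is regular and that the events of Steps 2 and 3 hold.

The last cell has $|U_J|\le k$. For $J<5L$ this is the stopping rule. If $J=5L$ and $|U_J|>k$, then (3) and regularity would force $U_J=\{x\}$, a contradiction.

For $j<J$ and $y\in U_j\setminus U_{j+1}$, Step 2 gives $\rho(x,y)>L^{-5}r_j$. With (1) and (3), this yields
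$$\frac{r_j}{L^5N}\le\sqrt{D(s,y)}\le7Lr_j .$$
So every block contained in one of the sets $U_j\setminus U_{j+1}$ satisfies (2).

Any other block meets $U_J$, or contains actions both inside and outside one of the intervals $U_1,\dots,U_J$. There are at most $2+2J\le11L$ such blocks. This count holds for any block length of at least $k$. ∎

**Proof of Proposition 4.** Let $\Delta=\max_{y\in I}|\Delta_y|$. Since $q$ is even and $|I|^{1/q}\le1+2L/q\le2$, we have $\Delta\le R\le4\Delta$. All numbers $\Delta_y+R$ therefore lie in $[0,5\Delta]$. Before rounding,
$$0\le\hat f_I(s)-\max_{y\in I}F_y(s)\le5\Delta\big(|I|^{1/q}-1\big)\le\frac\Delta{4P}.$$
In particular, the block of the winner has score at least $f(s)$.

If $I$ satisfies (2), put $\delta=\min_{y\in I}D(s,y)$. Then $\Delta\le P\delta$, and $\delta\ge4^{-4L}$ by regularity. The rounded score is at most $f(s)-\delta+\delta/4+\delta/2<f(s)$. So at most $11L$ blocks have score at least $f(s)$, and the block of the winner is among them.

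At $s_{ij}$ we have $\Delta_y=X_{iy}+X'_{yj}$, where
$$X_{iy}=F_y(\xi_i)-F_z(\xi_i),\qquad X'_{yj}=\langle a_y-a_z,\xi'_j\rangle .$$
For each $t\le q$,
$$\sum_{y\in I}\Delta_y^t=\sum_{e=0}^t\binom te\sum_{y\in I}X_{iy}^{\,e}\,(X'_{yj})^{t-e}.$$
All these power sums are thus obtained exactly from $O(q^2)$ products of an $M\times k$ matrix with a $k\times M$ matrix. Here $k\le M$, and the entries have $O(qL)$ bits.

Recursing on a fixed rational bilinear algorithm performs each product in time $M^{\omega+\zeta}\operatorname{poly}(q)$ and memory $M^2\operatorname{poly}(q)$. For each query, the power sums determine $R$. A binomial expansion and a binary search then give the rounded score in time $\operatorname{poly}(q)$. ∎

**Proof of Proposition 5.** Apply Proposition 1 with accuracy $c(\epsilon/\log n)^2$, for a small constant $c$. With $t=d_{TV}(\bar p,p)$, Fannes' inequality gives $|H(\bar p)-H(p)|\le t\log n+2\sqrt t$. By Markov's inequality, this is at most $\epsilon/3$ with probability $0.99$.

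Draw $T=\lceil C\epsilon^{-2}\log^2n\rceil$ Gaussian points, and find their winners $x_1,\dots,x_T$ by full scans. The variables $\log(1/\bar p_{x_i})$ have mean $H(\bar p)$ and second moment $O(\log^2n)$. So their average is within $\epsilon/3$ of $H(\bar p)$ with probability $0.99$.

The ratio $T/L$ is small. Hence, with probability $0.99$, every $x_i$ has $\bar p_{x_i}\ge1/(nL)$ and wins on the ball of radius $2^{-7L}$ around its point (Theorem 2). By (F5), intersecting its winning region with $B$ changes the measure by a negligible relative amount.

The Gaussian measure of a convex subset of $B$ containing a known ball of radius $2^{-O(L)}$ can be estimated to relative error $1/L$, with failure probability $1/L$, using $\operatorname{poly}(L)$ membership queries and operations (Applegate and Kannan 1991; Lovász and Vempala 2006). Each query costs $n\operatorname{poly}(L)$. Averaging the resulting estimates of $\log(1/\bar p_{x_i})$ proves the claim. ∎

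### A.3 Lemmas

Fix $h>0$, and let $S_y=\{g\in B:D(g,y)\le h\}$ be the section of $y$. It is convex. As before, $s\sim\gamma$ and $x$ is the winner at $s$.

The first lemma places $s$ uniformly in a random convex body, on which $f$ grows at most quadratically around $s$.

**Lemma 1.** *Fix $\beta:\mathcal X\to[-L^3,0]$. One can couple $s$ with an action $Y$ and a symmetric convex body $V$ so that, with probability $1-O(L^{-4})$:*

*(a) $\beta_Y\ge\beta_x-2L$;*

*(b) $S_Y-S_Y\subseteq2L^7V$, and $|v|\le2L^3$ for all $v\in V$;*

*(c) for all $v\in V$ and all integers $0\le j\le3L$,*
$$D(s+L^{-8}2^{-j}v,\,x)\le L^94^{-j}h. \tag{4}$$

**Proof.** Given $s$, draw $Y$ from the distribution $\pi(y\mid s)\propto\exp(F_y(s)/h+\beta_y)$. Define
$$\Phi_y(g)=|g|^2/2-\log\pi(y\mid g).$$
This function is convex, since $-\log\pi(y\mid\cdot)$ is a log-sum-exp of affine functions. It satisfies $\Phi_y(g)\ge|g|^2/2$ and
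$$D(g,y)/h-L^3\ \le\ \Phi_y(g)-|g|^2/2\ \le\ D(g,y)/h+L^3+L. \tag{5}$$

Let $T=\Phi_Y(s)+\chi$, where $\chi$ is an independent standard exponential variable. Put
$$K=\{g:\Phi_Y(g)\le T\},\qquad V=K-K.$$
The joint density of $(s,Y,T)$ is proportional to $e^{-T}\mathbf 1\{\Phi_Y(s)\le T\}$. So, given $(Y,T)$, the point $s$ is uniform on the convex body $K$.

We have $\mathbb ET\le d/2+\log n+1\le2L$. With probability $1-O(L^{-4})$, therefore,
$$T\le L^5,\qquad \chi\ge L^{-4},\qquad \pi(Y\mid s)\ge1/(nL^4).$$

*(a)* The last bound gives $\pi(Y\mid s)\ge e^{-2L}\pi(x\mid s)$. Since $F_Y(s)\le F_x(s)$, the claim follows.

*(b)* On $K$ we have $|g|\le\sqrt{2T}\le L^3$. For $g\in S_Y$, (5) gives $\Phi_Y(g)\le2L^3$. By convexity,
$$\Phi_Y\Big(s+\frac{g-s}{2L^7}\Big)\le\Phi_Y(s)+L^{-4}\le T.$$
Thus $S_Y\subseteq s+2L^7(K-s)$, which proves (b).

*(c)* Condition on $(Y,T)$ with $T\le L^5$. By (5), the convex function $u=D(\cdot,Y)$ takes values in $[0,H]$ on $K$, where $H=2L^5h$. Choose a basis $v_1,\dots,v_d\in V$ of maximal volume, and let $\tau=L^{-6}$.

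If $v=g-g'$ with $g,g'\in K$, then $(1-\tau)K+\tau g'\subseteq K\cap(K-\tau v)$. Hence $\mathbb P[s+\tau v\notin K]\le d\tau$. So all $2d$ points $s\pm\tau v_i$ lie in $K$, except with probability $2L^{-4}$.

Fix $i$ and $0<t\le\tau/2$, and define the second difference
$$\Delta_{i,t}=u(s+tv_i)+u(s-tv_i)-2u(s)\ \ge\ 0.$$
Consider a chord of $K$ parallel to $v_i$, parametrized in units of $v_i$ by an interval $[\lambda_0,\lambda_1]$ of length at least $2\tau$. On $[\lambda_0+\tau/2,\lambda_1-\tau/2]$ the slopes of $u$ lie in $[-2H/\tau,2H/\tau]$. So the measure $u''$ has mass at most $4H/\tau$ there.

The second difference is the convolution of $u''$ with a tent function of width $2t$ and integral $t^2$. Its integral over $[\lambda_0+\tau,\lambda_1-\tau]$ is therefore at most $4Ht^2/\tau$. Dividing by the chord length and averaging over chords,
$$\mathbb E\big[\Delta_{i,t}\,\mathbf 1\{s\pm\tau v_i\in K\}\big]\le2Ht^2/\tau^2 .$$

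For $t_j=dL^{-8}2^{-j}$, the right side is at most $4L^34^{-j}h$. Apply Markov's inequality and a union bound over at most $4L^2$ pairs $(i,j)$. With probability $1-O(L^{-4})$, we get $\Delta_{i,t_j}\le L^94^{-j}h$ for all $i$ and $j$.

The function $D(\cdot,x)$ differs from $u$ by an affine function, so it has the same second differences. It is nonnegative and vanishes at $s$. Hence $D(s\pm t_jv_i,x)\le L^94^{-j}h$.

By (F4), for every $v\in V$ the vector $L^{-8}2^{-j}v$ lies in the convex hull of the vectors $\pm t_jv_i$. Convexity of $D(\cdot,x)$ now gives (4). ∎

Lemma 1 controls the section of the auxiliary action $Y$, but we need the section of the winner. We obtain it by choosing $\beta$ to favor large sections. This works because a section of measure about $1/n$ can be very thin in only a few directions.

**Lemma 2.** *Let $N_0=n^{1/\ell}L^{40\ell}$. With probability $1-O(L^{-4})$ over $s$, there is a symmetric convex body $V$ that satisfies (4) and $S_x-s\subseteq N_0V$.*

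**Proof.** Put $\kappa=(nL^4)^{1/\ell}$ and $\theta=1/(d\kappa)$. If $S_y$ has nonempty interior, John's theorem gives an ellipsoid $E_y=\{v:v^\top Q_yv\le1\}$ with
$$E_y\subseteq S_y-S_y\subseteq\sqrt d\,E_y .$$
In that case define $\Psi(y)=\log\det(I+\theta^2Q_y)$. Otherwise let $\Psi(y)=\infty$. Apply Lemma 1 with
$$\beta_y=-2L\min\{\Psi(y),5L\}.$$

The section $S_y$ contains all points of $B$ at which $y$ wins. So, except with probability $O(L^{-4})$, we also have $|s|\le L/2$ and $\gamma(S_x)\ge1/(nL^4)$. Assume this and the conclusions of Lemma 1.

*Few axes are thin.* Let $\lambda_1,\dots,\lambda_d$ be the semi-axes of $E_x$. The set $S_x$ lies in a box with sides $\sqrt d\lambda_i$, so
$$\prod_i\min\{1,\sqrt d\lambda_i\}\ge\gamma(S_x)\ge\kappa^{-\ell}.$$
Call axis $i$ *thin* if $\sqrt d\lambda_i<1/\kappa$. There are fewer than $\ell$ thin axes.

A thin axis has $1+\theta^2/\lambda_i^2\le2/(d\lambda_i^2)$, and every other axis has $\theta^2/\lambda_i^2\le1/d$. Consequently,
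$$\Psi(x)\le1+d+2\log(nL^4)\le4L.$$
By Lemma 1(a), it follows that $\Psi(Y)\le\Psi(x)+1$. In particular, $E_Y$ is defined.

*The section of $x$ is not much smaller than that of $Y$.* Take $j=0$ in (4). Convexity and $D(s,x)=0$ give $D(s+L^{-17}v,x)\le h$ for $v\in V$. These points lie in $B$, so $L^{-17}V\subseteq S_x-S_x$. With Lemma 1(b),
$$E_Y\subseteq2L^7V\subseteq L^{25}E_x,\qquad\text{and hence}\qquad Q_x\preceq L^{50}Q_Y .$$

*Nor is it much larger.* Define
$$A_1=I+\theta^2L^{-50}Q_x\ \preceq\ A_2=I+\theta^2Q_Y .$$
Compare $I+\theta^2Q_x$ with $A_1$. Their eigenvalues differ by a factor of at most $L^{50}$ on each thin axis, and at most $1+1/d$ on each other axis. Therefore
$$\det A_2\le e\det(I+\theta^2Q_x)\le e^2L^{50\ell}\det A_1 .$$
All eigenvalues of $A_1^{-1}A_2$ are at least $1$, so each is at most their product. Thus $A_2\preceq e^2L^{50\ell}A_1$.

Since $E_x\subseteq2B$, we have $I\preceq4L^2Q_x$, and so $A_1\preceq5L^2Q_x$. It follows that
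$$\theta^2Q_Y\preceq5e^2L^{50\ell+2}Q_x .$$
As $1/\theta\le L^5n^{1/\ell}$, this gives $E_x\subseteq n^{1/\ell}L^{25\ell+7}E_Y$. Finally, since $s\in S_x$,
$$S_x-s\ \subseteq\ \sqrt d\,E_x\ \subseteq\ n^{1/\ell}L^{25\ell+15}V\ \subseteq\ N_0V.\qquad∎$$
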